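\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Loss}{\mathcal{L}}

\begin{document}
\title{Adaptive Economic Model Predictive Control without State Measurements:\\ Sharp Performance Limits for Contracting Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study economic control of constrained nonlinear systems with $n$ unknown parameters when only a noisy output is measured. The system is assumed to be Lipschitz continuous and contracting along a connected family of robust tubes. Excitation, observability, and linear parametrization are not assumed.
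For every Lipschitz benchmark and every weight $\gamma\ge1$ on the measurement-noise energy, we determine exactly the smallest long-run excess cost that a deterministic controller using these tubes can guarantee in the absence of process disturbances. A multi-model predictive controller approaches this limit and also tolerates process disturbances and parameter variations.
We then determine the price of hidden states when the economic cost can be read from the output. For constant parameters and disturbances of root-mean-square size $\delta$, the average loss relative to optimal operation of the true plant is $O(\delta)$ if the state is measured and the parameters enter linearly. With hidden states, it is $O(\delta\log^{(n-1)/2}(1/\delta))$ for analytic systems with $n\ge2$, and $O(\delta^{2/(n+2)})$ for Lipschitz systems. The first order and the second exponent are optimal, even among systems that are linear in the parameters.
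\end{abstract}

\section{Introduction}
Economic model predictive control (MPC) optimizes an operating cost, such as yield or energy use, with the help of a model. When the model is uncertain, it has to be adapted during operation. Degner, Soloperto, Zeilinger, Lygeros, and K\"ohler~\cite{degner} combine least-mean squares adaptation with robust tubes and prove a performance bound without persistent excitation. For constant parameters, their average excess cost is linear in the size of the disturbances.

That bound refers to a steady-state of the \emph{estimated} model. Without excitation, an estimate can explain all observed data and still select a poor operating point~\cite{borkar}. The scheme also measures the full state, which is rarely possible in process control. This paper asks how closely an adaptive controller can approach optimal operation of the \emph{true} plant from output measurements, and whether the loss can remain linear in the disturbances.

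\subsection*{Related Work}
\emph{Adaptive control without excitation} has recently advanced for tracking problems. K\"ohler~\cite{kohler} bounds the tracking error of certainty-equivalent MPC for linearly parametrized systems with noisy state measurements. Li~\cite{li} analyzes a least-squares regulator for nonlinearly parametrized stochastic input--output models with finite memory, with rates that depend on the number of parameters. In these works the target is given, whereas an economic controller must discover it. Regret bounds relative to the true optimum are available for nonlinear systems with measured state and Gaussian noise~\cite{kakade,neorl}.

\emph{Minimax adaptive control} uses the same deterministic disturbance model as we do. Gain bounds and some exact solutions are known for linear systems~\cite{rantzer21,rantzer25}, and output feedback is studied in~\cite{kjellqvist}. The bound in~\cite{rantzer21} already averages pairs of models, which rewards inputs that separate them. Rewards for information are also common in dual MPC~\cite{mesbah}.

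Our \emph{tools} have several sources. The reduction to weighted single-objective problems is Blackwell's approachability argument~\cite{blackwell}, implemented with the fixed-share update~\cite{herbster}. The resulting formula is a deterministic relative of the information ratio~\cite{russo} and the decision-estimation coefficient~\cite{foster}, and Lemma~\ref{lem:dec} adapts the linear information-ratio argument. The Lipschitz lower bound uses the needle construction for Lipschitz bandits~\cite{kleinberg}. Weierstrass division is used in~\cite{binyamini} to reduce the number of monomials needed on an analytic set, and we use it for the same purpose.

\subsection*{Contribution}
All results concern Lipschitz systems with contractive tubes (Assumptions~\ref{as:reg} and~\ref{as:tube}) and deterministic controllers that use these tubes.
\begin{itemize}
\item We give an exact formula for the best long-run trade-off between excess cost and measurement-noise energy, and an MPC scheme that approaches it (Theorem~\ref{thm:exact}). This yields a necessary and sufficient condition for attaining a benchmark under finite-energy disturbances and finite parameter path length (Corollary~\ref{cor:finite}).
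\item If the cost is measured, the system is analytic, and there are $n\ge2$ constant parameters, then disturbances of size $\delta$ cause an average loss of at most $C\delta\log^{(n-1)/2}(1/\delta)$ relative to the true optimum. Without analyticity, the bound is $C\delta^{2/(n+2)}$ (Theorem~\ref{thm:upper}).
\item We construct plants, linear in the parameters, that attain the first order and the second exponent (Theorem~\ref{thm:lower}). The same plants have loss $O(\delta)$ if their state is measured.
\end{itemize}

\paragraph*{Outline}
Section~\ref{sec:setup} states the problem and Section~\ref{sec:design} the controller. Section~\ref{sec:analysis} contains the results, Section~\ref{sec:example} applies them to a reactor, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\subsection*{Notation}
Norms are Euclidean, and $|w|_T^2:=\sum_{k<T}\|w_k\|^2$. A \emph{prior} $p$ is a Borel probability measure on the parameter set. For a function $y$ of the parameter, $\E_p y$ is its mean and $\Var_p y:=\E_p\|y-\E_py\|^2$. The letter $C$ denotes constants that depend only on the system, the tubes, and the benchmark, and may change between occurrences.

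\section{Problem Setup and Preliminaries}\label{sec:setup}
We describe the plant, the treatment of constraints, and an auxiliary optimal control problem.

\subsection{Problem Setup}
Consider
\begin{equation}\label{eq:plant}
x_{k+1}=f(x_k,u_k,\theta_k)+w_k,\qquad y_k=h(x_k,u_k)+e_k,
\end{equation}
with unknown parameters $\theta_k\in\Theta\subset\R^n$, process disturbances $w_k\in\mathbb W$, and arbitrary measurement noise $e_k\in\R^{n_y}$. The output $y_k$ is received after $u_k$ has been chosen. The economic cost is $\ell(x_k,u_k)$, and the constraint $(x_k,u_k)\in\mathbb Z$ must hold at all times.

\begin{assumption}[Regularity]\label{as:reg}
The sets $\Theta,\mathbb W,\mathbb Z$ are compact, $\Theta$ is convex, and $0\in\mathbb W$. The map $f$ is Lipschitz on $\mathbb Z\times\Theta$, and $h,\ell$ are Lipschitz on $\mathbb Z$.
\end{assumption}

A \emph{benchmark} is a Lipschitz function $J:\Theta\to\R$. The excess cost and the parameter path length are
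\[
R_T:=\sum_{k<T}\big[\ell(x_k,u_k)-J(\theta_k)\big],\qquad P_T:=\sum_{k<T}\|\theta_{k+1}-\theta_k\|.
\]

\subsection{Contractive Tubes}
Let $\mathcal X$ be a family of compact convex subsets of the state space with nonempty interior. They are the cross-sections of the tubes. We are given a set of \emph{moves} $(\X,u,\X^+)$ with $\X,\X^+\in\mathcal X$. A \emph{path} is a sequence of moves, each starting at the set where the previous one ends.

\begin{assumption}[Contractive tubes]\label{as:tube}
There are $\lambda\in[0,1)$ and $M\in\mathbb N$ with the following properties.
\begin{enumerate}
\item[(a)] For every move $(\X,u,\X^+)$ and all $x,x'\in\X$, $\theta\in\Theta$, $w\in\mathbb W$,
\[
(x,u)\in\mathbb Z,\quad f(x,u,\theta)+w\in\X^+,\quad \|f(x,u,\theta)-f(x',u,\theta)\|\le\lambda\|x-x'\|.
\]
\item[(b)] For all $\X,\X'\in\mathcal X$, some path with between $1$ and $M$ moves leads from $\X$ to $\X'$.
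\item[(c)] The unknown initial state lies in a known set $\X_0\in\mathcal X$.
\end{enumerate}
\end{assumption}

Contraction in a weighted norm is covered by a linear change of coordinates. A \emph{controller} is a deterministic rule that uses $y_0,\dots,y_{k-1}$ to select a move $(\X_k,u_k,\X_{k+1})$. By induction, $x_k\in\X_k$ for all $k$, so every controller satisfies the constraints. If one invariant set serves for all admissible inputs, then $\mathcal X$ can be a singleton and every deterministic causal feedback with admissible inputs is a controller.

\subsection{Ensemble Cost and Optimal Operation}
Fix $\X\in\mathcal X$ and a continuous map $\hat x_0:\Theta\to\X$. A path starting at $\X$ drives all models at once:
\begin{equation}\label{eq:ens}
\hat x_{j+1}(\theta)=f(\hat x_j(\theta),u_j,\theta),\qquad \hat y_j(\theta)=h(\hat x_j(\theta),u_j).
\end{equation}
For a prior $p$ and a weight $\gamma\ge0$, define
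\begin{equation}\label{eq:ocp}
\mathcal J_N^\gamma(p,\X,\hat x_0):=\inf_{\text{paths from }\X}\ \sum_{j<N}\Big[\E_p\,\ell(\hat x_j,u_j)-\gamma\Var_p\hat y_j\Big].
\end{equation}
This is an open-loop problem with known dynamics. It rewards inputs for which the models predict different outputs.

\begin{lemma}[Average ensemble cost]\label{lem:value}
Let Assumptions~\ref{as:reg} and~\ref{as:tube} hold. There are a constant $H$ and numbers $V_\gamma(p)$ such that
\begin{equation}\label{eq:value}
\big|\mathcal J_N^\gamma(p,\X,\hat x_0)-NV_\gamma(p)\big|\le H(1+\gamma)
\end{equation}
for all $N,\gamma,p,\X,\hat x_0$. The function $V_\gamma(p)$ is nonincreasing in $\gamma$ and weakly continuous in $p$. Its value $J^*(\theta)$ at the point mass at $\theta$ does not depend on $\gamma$ and is Lipschitz in $\theta$.
\end{lemma}

The proof is in Appendix~\ref{app:aux}. The number $J^*(\theta)$ is the optimal average cost of the undisturbed plant with known parameter $\theta$. It accounts for every mode of operation that the tubes permit, whether steady, periodic, or aperiodic.

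\section{Proposed MPC Design}\label{sec:design}
Choose a benchmark $J$, a weight $\gamma\ge1$, and an accuracy $\varepsilon\in(0,1]$. Set
\begin{equation}\label{eq:tuning}
r=\varepsilon/\gamma,\qquad N=\lceil\gamma/\varepsilon\rceil,\qquad \eta=\varepsilon/\gamma^2,\qquad \alpha=\eta\varepsilon/2 .
\end{equation}
Let $\Theta_r\subset\Theta$ be an $r$-net with $K\le Cr^{-n}$ points. The controller simulates~\eqref{eq:ens} for every $\theta\in\Theta_r$ with the applied inputs, starting from a common point of $\X_0$.

Let $\tilde y_k$ be the projection of $y_k$ onto a fixed closed ball containing $h(\mathbb Z)$. Each model receives the score
\begin{equation}\label{eq:score}
g_k(\theta)=\ell(\hat x_k(\theta),u_k)-J(\theta)-\gamma\|\tilde y_k-\hat y_k(\theta)\|^2 .
\end{equation}
Let $\bar g_m$ be the average of $g_k$ over the block $mN\le k<(m+1)N$. The weights on $\Theta_r$ are updated by
\begin{equation}\label{eq:update}
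p_{m+1}(\theta)=(1-\alpha)\frac{p_m(\theta)\exp(\eta\bar g_m(\theta))}{\E_{p_m}\exp(\eta\bar g_m)}+\frac{\alpha}{K}.
\end{equation}
A model gains weight if it fits the data and if the applied inputs would be poor in case it is correct.

\begin{algorithm}[ht]
\caption{Output-feedback adaptive economic MPC}\label{alg}
\begin{algorithmic}
\State Let $p_0$ be uniform on $\Theta_r$.
\For{$m=0,1,2,\dots$}
\State Find a path whose cost in~\eqref{eq:ocp} is at most $\mathcal J_N^\gamma(p_m,\X_{mN},\hat x_{mN})+1$.
\State Apply its $N$ moves and record the outputs.
\State Compute $p_{m+1}$ from~\eqref{eq:score} and~\eqref{eq:update}.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:analysis}
We first identify the best possible performance bound. We then evaluate it for finite-energy disturbances and for persistent disturbances. The proofs are in Appendix~\ref{app:main}.

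\subsection{Transient Performance}
Define
\begin{equation}\label{eq:rho}
\rho(\gamma):=\max_{p}\ \big[V_\gamma(p)-\E_pJ\big].
\end{equation}
The maximum exists by Lemma~\ref{lem:value}, since the set of priors is weakly compact.

\begin{theorem}[Exact performance limit]\label{thm:exact}
Let Assumptions~\ref{as:reg} and~\ref{as:tube} hold, let $J$ be a benchmark, and let $\gamma\ge1$.
\begin{enumerate}
\item[(a)] For every $\varepsilon\in(0,1]$, Algorithm~\ref{alg} satisfies the constraints. For all $T$, all $x_0\in\X_0$, and all sequences $\theta_k\in\Theta$, $w_k\in\mathbb W$, $e_k\in\R^{n_y}$,
\begin{equation}\label{eq:upper}
R_T\le\big(\rho(\gamma)+C\varepsilon\big)T+\gamma\big(|e|_T+C|w|_T\big)^2+C\sqrt T\,|w|_T+C\frac{\gamma^4}{\varepsilon^3}\log\Big(\frac{2\gamma}{\varepsilon}\Big)(1+P_T).
\end{equation}
\item[(b)] For every controller, every $x_0\in\X_0$, and every $T$, there are a constant parameter and a noise sequence $e$ such that, with $w=0$,
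\begin{equation}\label{eq:lower}
R_T\ge\rho(\gamma)T+\gamma|e|_T^2-H(1+\gamma).
\end{equation}
\end{enumerate}
\end{theorem}

Thus, for $w=0$ and constant parameters, $\rho(\gamma)$ is exactly the infimum of all $c$ for which some controller guarantees $R_T\le cT+\gamma|e|_T^2+O(1)$. The cost need not be measured. For example, $J=J^*$ gives the excess over the true optimum, and $J=0$ gives the worst-case cost.

\subsection{Asymptotic Average Performance}
Call a prior $p$ \emph{silent} if $\sum_{j<N}\Var_p\hat y_j$ is bounded uniformly over all $N$, all paths, and all initial ensembles. Under a silent prior, no input separates the models beyond a transient.

\begin{corollary}[Attainable benchmarks]\label{cor:finite}
Let Assumptions~\ref{as:reg} and~\ref{as:tube} hold and let $J$ be a benchmark. The following are equivalent.
\begin{enumerate}
\item[(a)] Some controller ensures $\limsup_{T\to\infty}R_T/T\le0$ whenever $|w|_T$, $|e|_T$, and $P_T$ remain bounded.
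\item[(b)] Every silent prior satisfies $V_0(p)\le\E_pJ$.
\end{enumerate}
\end{corollary}

Part~(a) is the finite-energy, finite-path-length regime of~\cite{degner}. The controller needs no bound on these quantities.

\subsection{Suboptimality under Persistent Disturbances}
From now on $J=J^*$. Let
\[
\Loss_T(\delta):=\inf_{\text{controllers}}\ \sup\ \frac{R_T}{T},\qquad \Loss(\delta):=\limsup_{T\to\infty}\Loss_T(\delta),
\]
where the supremum is over $x_0\in\X_0$, constant parameters, and disturbances with $|w|_T^2+|e|_T^2\le\delta^2T$. The controller in this definition may depend on $\delta$ and $T$.

\begin{assumption}[Measured cost]\label{as:cost}
There is $L$ such that $|\ell(x,u)-\ell(x',u)|\le L\|h(x,u)-h(x',u)\|$ for all $(x,u),(x',u)\in\mathbb Z$.
\end{assumption}

This holds, for instance, if the cost is the only measured signal.

\begin{theorem}[Upper bounds]\label{thm:upper}
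Let Assumptions~\ref{as:reg}--\ref{as:cost} hold. For $\gamma\ge2$ and all sufficiently small $\delta>0$, the following bounds hold.
\begin{enumerate}
\item[(a)] If $h(x,u)=x$ and $f(x,u,\theta)=f_0(x,u)+G(x,u)\theta$, then
\[
\rho(\gamma)\le C/\gamma,\qquad \Loss(\delta)\le C\delta .
\]
\item[(b)] If $n\ge2$ and $f,h$ are real analytic on neighborhoods of $\mathbb Z\times\Theta$ and $\mathbb Z$, then
\[
\rho(\gamma)\le C\,\frac{\log^{n-1}\gamma}{\gamma},\qquad \Loss(\delta)\le C\delta\log^{(n-1)/2}(1/\delta).
\]
\item[(c)] In general,
\[
\rho(\gamma)\le C\gamma^{-1/(n+1)},\qquad \Loss(\delta)\le C\delta^{2/(n+2)}.
\]
\end{enumerate}
In each case Algorithm~\ref{alg}, tuned to $\delta$, keeps $\limsup_T R_T/T$ below the bound stated for $\Loss(\delta)$ whenever $\limsup_T(|w|_T^2+|e|_T^2)/T\le\delta^2$ and $P_T=o(T)$.
\end{theorem}

Part~(a) serves as the baseline for the other two. The next theorem shows that the extra factors in~(b) and~(c) cannot be avoided.

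\begin{theorem}[Price of hidden states]\label{thm:lower}
There are plants that satisfy Assumptions~\ref{as:reg}--\ref{as:cost}, with dynamics $f_0(x,u)+G(x,u)\theta$, a single invariant cross-section, and $h=\ell$, and that have the following properties.
\begin{enumerate}
\item[(a)] For every $n\ge2$, there is such a plant with polynomial $f$ and $\ell$, and there is $c>0$, such that
\[
\Loss_T(\delta)\ge c\,\delta\log^{(n-1)/2}(1/\delta)
\]
for all $T\ge1$ and all sufficiently small $\delta>0$.
\item[(b)] For every $n\ge1$, there are such a plant and a sequence $\delta_j\to0$ with $\inf_T\Loss_T(\delta_j)\ge\delta_j^{2/(n+2)+o(1)}$.
\end{enumerate}
Both bounds are produced by measurement noise alone.
\end{theorem}

\subsection{Discussion}
\paragraph{The role of the state measurement}
If the output of either plant in Theorem~\ref{thm:lower} is replaced by its state, Theorem~\ref{thm:upper}(a) gives a loss of $O(\delta)$. Hence the gap is due to the hidden state. In particular, no deterministic output-feedback design can guarantee a loss linear in the disturbances, relative to the true optimum, for all linearly parametrized contracting plants.

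\paragraph{The exponent $(n-1)/2$}
A contracting plant remembers about $\log(1/\delta)$ past inputs above the noise level. Its output can therefore behave like a polynomial of this degree in the parameters. A short, repeated experiment confines the plausible parameters to the vicinity of a hypersurface, where only about $\log^{n-1}(1/\delta)$ monomials matter. The noise is amplified by the square root of this number.

\paragraph{Relation to prior work}
Compared with~\cite{degner}, our benchmark is optimal operation of the true plant, the parameters may enter nonlinearly, and the state need not be measured. In return, the plant must contract without state feedback, and the tubes must be connected. Our transient term is conservative, and we do not claim that its dependence on $\gamma$, $\varepsilon$, or $P_T$ is optimal.

\paragraph{Limitations}
Algorithm~\ref{alg} uses a number of models that is exponential in $n$, evaluates $J$ on all of them, and solves a nonconvex problem to global accuracy. Its tuning in Theorem~\ref{thm:upper} requires $\delta$. The rates are asymptotic in $\delta$, with plant-dependent constants. The sharp analytic rate for $n=1$ is not determined here.

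\section{Example}\label{sec:example}
Consider the stirred-tank reactor used in~\cite{degner}, now with unknown activation energies as well as unknown rate constants:
\[
\dot x_1=1-x_1-k_1x_1^2-k_2x_1,\qquad \dot x_2=-x_2+k_1x_1^2,\qquad \dot x_3=-x_3+u .
\]
Here subscripts denote components, $k_1=\theta_1\exp(-\theta_3/x_3)$, and $k_2=\theta_2\exp(-\theta_4/x_3)$. Let $\Theta$ be any compact box in $(0,\infty)^4$, let $u\in[u_-,u_+]$ with $u_->0$, and let $\ell=-x_2$. We take $f$ to be the exact flow over a sampling period $T_s>0$. It is analytic and nonlinear in $\theta$.

Let $\X=[0,2]\times[-1,b]\times[u_-/2,2u_+]$ with $b>4\max_\Theta\theta_1$. The vector field points strictly inward on every face. Hence $f$ maps $\X$ into a compact subset of its interior, and $\X$ is robustly invariant for sufficiently small $\mathbb W$. In the order $(x_3,x_1,x_2)$, the Jacobian of the vector field is lower triangular and bounded, with diagonal entries at most $-1$. After a diagonal scaling, its symmetric part is at most $-I/2$. Assumption~\ref{as:tube} thus holds with $\mathcal X=\{\X\}$, $\mathbb Z=\X\times[u_-,u_+]$, and $\lambda=\exp(-T_s/2)$. The tighter state constraints of~\cite{degner} would require a separate tube design.

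If only the product concentration $x_2$ is measured, Theorem~\ref{thm:upper}(b) bounds the loss in yield by $C\delta\log^{3/2}(1/\delta)$. The comparison is with the best input sequence for the true kinetics, including periodic operation. If only $x_3$ is measured, every prior is silent, and Corollary~\ref{cor:finite} shows that $J$ is attainable exactly when $V_0(p)\le\E_pJ$ for all $p$.

\section{Conclusion}\label{sec:conclusion}
For Lipschitz systems with contractive tubes, the best long-run trade-off between economic cost and measurement noise is given by a family of open-loop ensemble problems. When the cost is measured, this formula yields the worst-case price of hidden states: a factor $\log^{(n-1)/2}(1/\delta)$ for analytic plants with $n\ge2$, and the exponent $2/(n+2)$ for Lipschitz plants. Optimal transients and efficient implementations remain open.

\appendix
\section{Proofs of the Main Results}\label{app:main}

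\subsection*{Proof of Theorem~\ref{thm:exact}}
We bound the weighted score, then the score of each model, and then the cost of the plant. The lower bound comes last. Note that $|\rho(\gamma)|\le C$, because $V_\gamma\le\max\ell$ and point masses are admissible in~\eqref{eq:rho}.

\paragraph*{Weighted score}
For every vector $y$, we have $\E_p\|y-\hat y_k\|^2\ge\Var_p\hat y_k$. During block $m$, the simulated models follow the planned trajectories exactly. Hence~\eqref{eq:value} and~\eqref{eq:tuning} give, for any measurements,
\begin{equation}\label{eq:weighted}
\E_{p_m}\bar g_m\le V_\gamma(p_m)-\E_{p_m}J+\frac{H(1+\gamma)+1}{N}\le\rho(\gamma)+C\varepsilon .
\end{equation}

\paragraph*{Score of each model}
Since $|g_k|\le C\gamma$, Hoeffding's lemma gives $\log\E_{p_m}\exp(\eta\bar g_m)\le\eta\E_{p_m}\bar g_m+C\eta^2\gamma^2$. Also $\log(1-\alpha)\ge-2\alpha$. For $\vartheta\in\Theta_r$, the update~\eqref{eq:update} therefore implies
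\[
\bar g_m(\vartheta)\le\E_{p_m}\bar g_m+C\eta\gamma^2+\frac{2\alpha}{\eta}+\frac1\eta\log\frac{p_{m+1}(\vartheta)}{p_m(\vartheta)} .
\]
The two middle terms are at most $C\varepsilon$. Over consecutive blocks the last term sums to at most $\eta^{-1}\log(K/\alpha)$, because $\alpha/K\le p_m(\vartheta)\le1$. Any time interval $I$ consists of complete blocks and fewer than $2N$ further steps. With~\eqref{eq:weighted}, we obtain
\begin{equation}\label{eq:interval}
\sum_{k\in I}g_k(\vartheta)\le|I|\big(\rho(\gamma)+C\varepsilon\big)+C\frac{\gamma^3}{\varepsilon^2}\log\frac{2\gamma}{\varepsilon}.
\end{equation}

\paragraph*{Cost of the plant}
Let $x'_{k+1}=f(x'_k,u_k,\theta_k)$ with $x'_0=x_0$. The points $x_k$, $x'_k$, and $\hat x_k(\vartheta)$ all lie in $\X_k$. Contraction gives $\|x_k-x'_k\|\le\sum_{j<k}\lambda^{k-1-j}\|w_j\|$, so $|x-x'|_T\le|w|_T/(1-\lambda)$. Put $e'_k:=\tilde y_k-h(x'_k,u_k)$. Since the projection is nonexpansive,
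\begin{equation}\label{eq:process}
|e'|_T\le|e|_T+C|w|_T,\qquad \sum_{k<T}|\ell(x_k,u_k)-\ell(x'_k,u_k)|\le C\sqrt T\,|w|_T .
\end{equation}

Split $\{0,\dots,T-1\}$ into intervals, starting a new one whenever $\theta_k$ is farther than $r$ from its value at the start of the current one. There are at most $1+P_T/r$ intervals. On an interval $I$ starting at time $t$, choose $\vartheta\in\Theta_r$ within $r$ of $\theta_t$. Then $\|\theta_k-\vartheta\|\le2r$ on $I$, and contraction gives $\|x'_k-\hat x_k(\vartheta)\|\le C(\lambda^{k-t}+r)$. All outputs in~\eqref{eq:score} lie in a fixed ball, so for $k\in I$,
\[
\ell(x'_k,u_k)-J(\theta_k)-\gamma\|e'_k\|^2\le g_k(\vartheta)+C\gamma(\lambda^{k-t}+r).
\]
Sum over $I$ using~\eqref{eq:interval} and $\gamma r=\varepsilon$, then sum over the intervals and apply~\eqref{eq:process}. This gives~\eqref{eq:upper}.

\paragraph*{Lower bound}
Let $p$ attain~\eqref{eq:rho}, and start all models at $x_0$. Feed the controller the outputs $y_k=\E_p\hat y_k$, computed recursively from its own inputs. This produces a single path. For each $\theta$, that path is also the closed-loop path of the plant with parameter $\theta$, $w=0$, and $e_k=\E_p\hat y_k-\hat y_k(\theta)$. Averaging over these runs and using~\eqref{eq:value},
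\[
\E_p\big[R_T-\gamma|e|_T^2\big]=\sum_{k<T}\big[\E_p\ell(\hat x_k,u_k)-\gamma\Var_p\hat y_k\big]-T\E_pJ\ge\rho(\gamma)T-H(1+\gamma).
\]
Hence some $\theta$ satisfies~\eqref{eq:lower}. \qed

\subsection*{Proof of Corollary~\ref{cor:finite}}
Assume~(a) and let $p$ be silent. Use the outputs $y_k=\E_p\hat y_k$ as above, for all $k$. Then $\E_p\sum_k\|e_k\|^2<\infty$, so the noise has finite energy for $p$-almost every $\theta$. As $R_T/T$ is uniformly bounded, Lemma~\ref{lem:value} and the reverse Fatou lemma give
\[
V_0(p)-\E_pJ\le\limsup_T\E_p[R_T/T]\le\E_p\big[\limsup_TR_T/T\big]\le0 .
\]

Now assume~(b). Let $p_j$ attain $\rho(j)$ for $j\in\mathbb N$, and let $p$ be the weak limit of a subsequence. By monotonicity and continuity, $\lim_j\rho(j)\le V_\gamma(p)-\E_pJ$ for every $\gamma\ge0$. Lemma~\ref{lem:value}, applied with zero stage cost and $\gamma=1$, shows that the supremum over paths of $\sum_{i<N}\Var_p\hat y_i$ equals $N\iota+O(1)$ for some $\iota\ge0$, uniformly in the initial ensemble. Thus $V_\gamma(p)\le\max\ell-\gamma\iota$. Since $\rho$ is bounded below, $\iota=0$. Hence $p$ is silent, and $\lim_j\rho(j)\le V_0(p)-\E_pJ\le0$.

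Apply any two moves, and then restart Algorithm~\ref{alg} at each time $2^j$, $j\ge1$, with $\gamma=j$ and $\varepsilon=1/j$. The constants in~\eqref{eq:upper} do not depend on the initial cross-section. Any initial part of phase $j$ therefore contributes at most
\[
\big(\max\{\rho(j),0\}+C/j\big)2^j+O\big(2^{j/2}+j^8\big)=o(2^j)
\]
to $R_T$. Summing over $j\le\log_2T$ proves~(a). \qed

\subsection*{Proof of Theorem~\ref{thm:upper}}
We use Lemmas~\ref{lem:dec} and~\ref{lem:approx} and the notation $\Delta_j$, $s_j$, $\mathcal Y$ of Appendix~\ref{app:aux}. Fix a prior $p$. All constants below are independent of $p$.

\paragraph*{Measured state}
Let $\bar\theta=\E_p\theta$, $\bar x_j=\E_p\hat x_j$, and $G_j=G(\bar x_j,u_j)$. The point $\bar x_j$ lies in the current cross-section by convexity. With $d_j(\theta):=f(\hat x_j(\theta),u_j,\theta)-f(\bar x_j,u_j,\theta)$, we have
\[
\Delta_{j+1}(\theta)=G_j(\theta-\bar\theta)+d_j(\theta)-\E_pd_j,\qquad \|d_j(\theta)\|\le\lambda\|\Delta_j(\theta)\| .
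\]
Hence $G_j(\theta-\bar\theta)$ has $L^2(p)$-norm at most $s_j+s_{j+1}$. Apply~\eqref{eq:christoffel} to the linear functions of $\theta-\bar\theta$. This gives $\sigma$ with $\E_p\sigma\le n$ and, for almost every $\vartheta$,
\[
\|\Delta_{j+1}(\vartheta)\|\le\lambda\|\Delta_j(\vartheta)\|+\big(1+\sqrt{\sigma(\vartheta)}\big)(s_j+s_{j+1}).
\]
Since $\Delta_0=0$, condition~\eqref{eq:dom} holds with $A=2(1+\sqrt\sigma)/(1-\lambda)$ and $B=0$. Lemma~\ref{lem:dec}(a) gives $\rho(\gamma)\le C/\gamma$.

\paragraph*{Lipschitz systems}
The functions in $\mathcal Y$ are uniformly Lipschitz by~\eqref{eq:lip}. Partition $\Theta$ into at most $Ct^{-n}$ cells of diameter at most $t=\gamma^{-1/(n+1)}$, and approximate by constants. Lemma~\ref{lem:dec}(b) gives $\rho(\gamma)\le C(t^{-n}/\gamma+t)\le C\gamma^{-1/(n+1)}$.

\paragraph*{Analytic systems: complex extension}
Cross-sections are closures of their interiors. Hence $\|\partial_xf\|\le\lambda$ on the closure $\mathcal K$ of the set of all $(x,u,\theta)$ that occur in Assumption~\ref{as:tube}(a). Let $\lambda'=(1+\lambda)/2$. By compactness, $f$ and $h$ have holomorphic extensions, and there is $r_0>0$ such that
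\[
\|\partial_xf\|\le\lambda',\qquad\|\partial_\theta f\|\le C_0,\qquad\|h\|\le C_0
\]
at all complex points obtained from $\mathcal K$ by changing $x$ and $\theta$ by at most $r_0$ each. Here $C_0\ge1$. Let $r_1=(1-\lambda')r_0/C_0$. If $\theta\in\Theta$ and $\theta'\in\mathbb C^n$ satisfy $\|\theta'-\theta\|<r_1$, induction gives $\|\hat x_j(\theta')-\hat x_j(\theta)\|\le r_0$ for all $j$. Thus $\mathcal Y$ is a uniformly bounded family of holomorphic functions on the convex domain $\Omega=\{\theta'\in\mathbb C^n:\operatorname{dist}(\theta',\Theta)<r_1\}$.

\paragraph*{Analytic systems: one experiment}
Take a path of length $q\ge1$ from $\X_0$ to $\X_0$ and repeat it. Its period map is a contraction of $\X_0$ for each $\theta$. So $\hat y_j(\theta)$ differs by at most $C\lambda^j$ from a $q$-periodic sequence $y^\infty_j(\theta)$.

Suppose that, for all such loops, every $y_j^\infty$ is constant on $\Theta$. By Assumption~\ref{as:tube}(b), every finite path from $\X_0$ is the beginning of a loop, so $\|\Delta_j\|\le C\lambda^j$ along every path. Then~\eqref{eq:dom} holds with $A=B=0$, and $\rho(\gamma)\le0$.

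Otherwise, fix a loop and a component $\varphi$ of some $y_j^\infty$ that is not constant on $\Theta$. By Montel's theorem, $\varphi$ extends holomorphically to $\Omega$. Repeating this loop shows that
\[
V_\gamma(p)\le\max\ell-\frac{\gamma}{q}\Var_p\varphi .
\]
It therefore suffices to treat priors with
\begin{equation}\label{eq:smallvar}
\Var_p\varphi\le C/\gamma,
\end{equation}
since all others satisfy $V_\gamma(p)\le\E_pJ^*$. Rescale $\varphi$ so that its oscillation on $\Theta$ is at most $1/2$. This changes only the constant in~\eqref{eq:smallvar}.

\paragraph*{Analytic systems: shells around a hypersurface}
Let $t_i=2^{-2^i}$, so that $t_0=1/2$ and $t_{i+1}=t_i^2$. Let $i_*$ be the first index with $t_{i_*}\le1/\gamma$. Then $2^{i_*}\le2\log_2\gamma$. Partition $\Theta$ into the shells
\[
\{t_{i+1}<|\varphi-\E_p\varphi|\le t_i\}\quad(0\le i<i_*),\qquad\{|\varphi-\E_p\varphi|\le t_{i_*}\},
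\]
and intersect them with the finitely many pieces of Lemma~\ref{lem:approx}. On a cell $Q$ in shell $i$, that lemma provides $D_Q\le C2^{i(n-1)}$ and $\epsilon_Q\le Ct_i^6$. Since $2^{i(n-1)/2}t_i^2$ is bounded in $i$,
\[
\sqrt{D_Q}\,\epsilon_Q\le Ct_i^4=Ct_{i+1}^2 .
\]
The right side is at most $C|\varphi-\E_p\varphi|^2$ on $Q$ if $i<i_*$, and at most $C/\gamma$ if $i=i_*$. Using~\eqref{eq:smallvar} and $n\ge2$,
\[
\sum_Qp(Q)\sqrt{D_Q}\,\epsilon_Q\le C\Var_p\varphi+\frac C\gamma\le\frac C\gamma,\qquad \sum_QD_Q\le C2^{i_*(n-1)}\le C\log^{n-1}\gamma .
\]
Lemma~\ref{lem:dec}(b) now gives $\rho(\gamma)\le C\gamma^{-1}\log^{n-1}\gamma$.

\paragraph*{Tuning}
With $\varepsilon=\delta$ and $P_T=o(T)$, inequality~\eqref{eq:upper} bounds the asymptotic average by $\rho(\gamma)+C\gamma\delta^2+C\delta$. For constant parameters this holds uniformly over the runs in the definition of $\Loss_T$. In the three cases, choose $\gamma=\delta^{-1}$, $\gamma=\delta^{-1}\log^{(n-1)/2}(1/\delta)$, and $\gamma=\delta^{-2(n+1)/(n+2)}$, respectively. \qed

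\subsection*{Proof of Theorem~\ref{thm:lower}}
\paragraph*{The polynomial plant}
Let $d=n-1$ and $\theta=(\theta^1,\dots,\theta^d,a)\in[-1,1]^n$. The inputs are $u^1,\dots,u^d,v\in[-1,1]$. The states are $z$ and $\xi^i,\zeta^i,\chi^i$ for $i=1,\dots,d$, with
\[
\xi^i_{k+1}=\tfrac14(2\theta^i\xi^i_k-\zeta^i_k)+u^i_k,\qquad \zeta^i_{k+1}=\tfrac14\xi^i_k,\qquad \chi^i_{k+1}=\tfrac1{16}\chi^i_k+(u^i_k)^2,\qquad z_{k+1}=a .
\]
The cost and the output are
\[
\ell=h=v^2\prod_{i=1}^d\chi^i-2vz\prod_{i=1}^d\xi^i .
\]
The dynamics are affine in $\theta$ and contract with $\lambda=3/4$. For any compact $\mathbb W$ containing the origin, a sufficiently large ball about the origin is robustly invariant for all inputs. Hence Assumptions~\ref{as:reg}--\ref{as:cost} hold.

From now on $x_0=0$ and $w=0$. Let $U_l$ be the Chebyshev polynomials of the second kind, so that $U_l(\cos\omega)=\sin((l+1)\omega)/\sin\omega$. Their recurrence gives
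\begin{equation}\label{eq:cheb}
\xi^i_k=\sum_{l<k}4^{-l}U_l(\theta^i)\,u^i_{k-1-l},\qquad \chi^i_k=\sum_{l<k}16^{-l}(u^i_{k-1-l})^2 .
\end{equation}
The $U_l$ are orthonormal for the density $\frac2\pi\sqrt{1-t^2}$ on $[-1,1]$. Let $\mu$ be the $d$-fold product of this law. For inputs that do not depend on $\theta$,
\begin{equation}\label{eq:orth}
\E_\mu\prod_i(\xi^i_k)^2=\prod_i\chi^i_k .
\end{equation}
Moreover, $\mu([-\frac12,\frac12]^d)\ge2^{-d}$.

\paragraph*{What known parameters would earn}
We claim that, for every integer $m\ge24$,
\begin{equation}\label{eq:gain}
J^*(\theta)\le-\tfrac12a^2(m/32)^d\qquad\text{if }|\theta^i|\le\tfrac12\text{ for all }i\text{ and }0<a\le4^{-dm}.
\end{equation}
Write $\theta^i=\cos\omega_i$ with $\sin\omega_i\ge\sqrt3/2$. For phases $\psi_i$, apply
\[
u^i_k=4^{-(k\bmod m)}\cos(k\omega_i+\psi_i).
\]
For $k\ge1$, let $j=1+((k-1)\bmod m)$. The weight $4^{-l}4^{-((k-1-l)\bmod m)}$ in~\eqref{eq:cheb} equals $4^{1-j}$ for $l<j$. It decreases by a factor $4^{-m}$ for each subsequent group of $m$ indices. The weights with $l\ge j$ thus sum to at most $4^{1-j}m/(4^m-1)\le4^{1-j}/4$. In particular,
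\[
\chi^i_k\le\bar\chi_k:=16^{1-j}(j+1).
\]
For $l<j$, use
\[
2\sin((l+1)\omega)\cos((k-1-l)\omega+\psi)=\sin(k\omega+\psi)+\sin((2l+2-k)\omega-\psi).
\]
The last term sums over $l<j$ to at most $1/\sin\omega$ in absolute value. Together with $|U_l(\theta^i)|\le2/\sqrt3$, this gives
\begin{equation}\label{eq:xi}
\xi^i_k=4^{1-j}\Big(\frac{j\sin(k\omega_i+\psi_i)}{2\sin\omega_i}+\beta^i_k\Big),\qquad|\beta^i_k|\le\frac23+\frac1{2\sqrt3}\le1 .
\end{equation}

Choose $v_0=0$ and $v_k=a\prod_i(\xi^i_k/\bar\chi_k)$ for $k\ge1$. By~\eqref{eq:xi}, $|\xi^i_k|/\bar\chi_k\le4^{j-1}$, so $|v_k|\le1$. Since $z_k=a$, the stage cost is at most $-a^2\prod_i\big((\xi^i_k)^2/\bar\chi_k\big)\le0$.

Now take independent phases, uniform on $[0,2\pi]$. For $j\ge12$, equation~\eqref{eq:xi} and the triangle inequality in $L^2$ give
\[
\frac{\E(\xi^i_k)^2}{\bar\chi_k}\ge\frac{(j/\sqrt8-1)^2}{j+1}\ge\frac j{16}.
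\]
At least half of the times in each period have $j\ge m/2\ge12$. At these times the expected cost is at most $-a^2(m/32)^d$. The optimal finite-horizon cost is no larger than the expected cost of these inputs, so Lemma~\ref{lem:value} proves~\eqref{eq:gain}.

\paragraph*{What any controller must lose}
Set
\[
m=\Big\lfloor\frac{\log(1/\delta)}{2d\log4}\Big\rfloor,\qquad\nu=m^{d/2},\qquad a=\Big(\frac{\delta}{2^{d+2}\nu}\Big)^{1/2}.
\]
For small $\delta$, we have $m\ge24$ and $a\le\sqrt\delta\le4^{-dm}$. Fix a controller and a horizon $T$. Run it on the plant with $\theta=0$ and no noise. It observes $y_k=v_k^2\prod_i\chi^i_k\ge0$. Since $J^*(0)=0$, its excess cost is $S:=\sum_{k<T}y_k$. If $S\ge\delta\nu T$, the claim holds.

Suppose $S<\delta\nu T$. Consider the parameter $(\theta^1,\dots,\theta^d,a)$ and the noise $e_k=2v_kz_k\prod_i\xi^i_k$. The states $\chi^i$ do not depend on the parameter. By induction, the controller sees the same outputs and applies the same inputs as before. Equation~\eqref{eq:orth} gives $\E_\mu|e|_T^2\le4a^2S$. Hence some $(\theta^1,\dots,\theta^d)\in[-\frac12,\frac12]^d$ satisfies
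\[
|e|_T^2\le2^{d+2}a^2S\le\delta^2T .
\]
The total cost of this run is $S-\sum_{k<T}e_k\ge-\delta T$. By~\eqref{eq:gain},
\[
\frac{R_T}{T}\ge\frac{a^2\nu^2}{2\cdot32^d}-\delta=\delta\big(2^{-6d-3}\nu-1\big).
\]
As $\nu$ is of order $\log^{d/2}(1/\delta)$, this proves~(a).

\paragraph*{The Lipschitz plant}
Let $\theta,u\in[0,1]^n$ and $f(x,u,\theta)=\theta$, with a large ball about the origin as cross-section. For each $j\ge1$, divide the cube $[2^{-j},2^{1-j}]^n$ into $K_j=2^{nj^2}$ subcubes of side $2b_j$, where $b_j=2^{-j^2-j-1}$. For a subcube $Q$, let $\tau_Q$ be the sup-norm distance to the complement of $Q$. Define
\[
\ell(x,u)=h(x,u)=-\sup_Q\min\{\tau_Q(x),\tau_Q(u)\},
\]
where $Q$ ranges over the subcubes of all levels. This function is Lipschitz, and Assumptions~\ref{as:reg}--\ref{as:cost} hold with $\lambda=0$.

Fix $j$ and $T$, and feed a controller the outputs $y_k=0$. Some subcube of level $j$ contains at most $T/K_j$ of the first $T$ inputs in its interior. Let $\theta$ be its center, so that $J^*(\theta)=-b_j$. With $x_0=0$, $w=0$, and $e_k=-\ell(x_k,u_k)$, the plant produces exactly these zero outputs. The cost is nonzero at no more than $T/K_j$ times and is always at least $-b_j$. Hence
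\[
|e|_T^2\le\delta_j^2T\quad\text{with }\delta_j:=b_j/\sqrt{K_j},\qquad R_T\ge Tb_j(1-1/K_j)\ge Tb_j/2 .
\]
Finally, $\log(b_j/2)/\log\delta_j\to2/(n+2)$, which proves~(b). \qed

\section{Auxiliary Lemmas}\label{app:aux}

\subsection*{Proof of Lemma~\ref{lem:value}}
Every cross-section has an outgoing move, so all cross-sections lie in the projection of $\mathbb Z$. The summand in~\eqref{eq:ocp} is bounded by $C(1+\gamma)$. It is also $C(1+\gamma)$-Lipschitz in $\hat x_j$ for the supremum norm over $\Theta$.

Consider two initial conditions $(\X,\hat x_0)$ and $(\X',\hat x_0')$. From the first, go to $\X'$ in at most $M$ moves, and then follow any path chosen for the second until the horizon ends. Along the common moves, the two ensembles approach each other at rate $\lambda$. At most $M$ steps of each trajectory are unmatched. Thus the two values of $\mathcal J_N^\gamma$ differ by at most $H(1+\gamma)$, with $H$ independent of $N$ and $p$. For $N\le M$ this follows from boundedness.

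Let $a_N$ and $b_N$ be the supremum and the infimum of $\mathcal J_N^\gamma$ over initial conditions. Concatenating paths shows that $a_N$ is subadditive, and splitting paths shows that $b_N$ is superadditive. Since $a_N-b_N\le H(1+\gamma)$, Fekete's lemma gives a common limit $V_\gamma(p)$ of $a_N/N$ and $b_N/N$, with $b_N\le NV_\gamma(p)\le a_N$. This proves~\eqref{eq:value}.

Monotonicity in $\gamma$ is immediate, and point masses have zero variance. If all models start at one point, contraction gives
\begin{equation}\label{eq:lip}
\|\hat x_j(\theta)-\hat x_j(\theta')\|\le C\|\theta-\theta'\|
\end{equation}
for all $j$ and all paths. Each summand in~\eqref{eq:ocp} is therefore $C(1+\gamma)$-Lipschitz in $p$ for the $1$-Wasserstein distance, and so is $V_\gamma$. This gives the remaining claims. \qed

\medskip
In the rest of this appendix, and in the proof of Theorem~\ref{thm:upper}, all models start at one fixed point of $\X_0$. For a prior $p$ and a path, write
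\[
\Delta_j:=\hat y_j-\E_p\hat y_j,\qquad s_j:=(\Var_p\hat y_j)^{1/2}.
\]
Let $\mathcal Y$ be the set of all components of the functions $\theta\mapsto\hat y_j(\theta)$, over all $j$ and all paths.

We use one elementary fact. Let $\mathcal P$ be a real polynomial space of dimension $D$ and let $\pi$ be a prior. Let $\sigma$ be the sum of squares of an $L^2(\pi)$-orthonormal basis of $\mathcal P$, taken modulo null functions. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:christoffel}
\E_\pi\sigma\le D,\qquad|Y(\vartheta)|\le\sqrt{\sigma(\vartheta)}\,\|Y\|_{L^2(\pi)}\quad\text{for all }Y\in\mathcal P .
\end{equation}
Because $\mathcal P$ has finite dimension, the second bound holds outside a single $\pi$-null set of $\vartheta$.

\begin{lemma}[Cost of learning]\label{lem:dec}
Let Assumptions~\ref{as:reg}--\ref{as:cost} hold, let $p$ be a prior, and let $\gamma>0$.
\begin{enumerate}
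\item[(a)] Suppose $A,B:\Theta\to[0,\infty)$ are measurable and, for $p$-almost every $\vartheta$, all $N$, and all paths,
\begin{equation}\label{eq:dom}
\sum_{j<N}\|\Delta_j(\vartheta)\|\le A(\vartheta)\sum_{j<N}s_j+NB(\vartheta)+C .
\end{equation}
Then $V_\gamma(p)-\E_pJ^*\le L\,\E_pB+\frac{L^2}{4\gamma}\E_p(1+A)^2$.
\item[(b)] Suppose $\Theta$ is partitioned into finitely many Borel cells $Q$. For each cell, let $\mathcal P_Q$ be a polynomial space of dimension $D_Q$ that contains the constants. Suppose every function in $\mathcal Y$ is within $\epsilon_Q$ of an element of $\mathcal P_Q$, uniformly on $Q$. Then
\[
V_\gamma(p)-\E_pJ^*\le C\sum_Q\Big(\frac{D_Q}{\gamma}+p(Q)\sqrt{D_Q}\,\epsilon_Q\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $\vartheta$ satisfying~\eqref{eq:dom}. By Lemma~\ref{lem:value}, some path of length $N$ has cost at most $NJ^*(\vartheta)+H+1$ for the model $\vartheta$. Along this path, Assumption~\ref{as:cost} gives
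\[
\E_p\ell(\hat x_j,u_j)\le\ell(\hat x_j(\vartheta),u_j)+L\|\Delta_j(\vartheta)\|+Ls_j .
\]
Its cost in~\eqref{eq:ocp} is therefore at most
\[
N\big(J^*(\vartheta)+LB(\vartheta)\big)+\sum_{j<N}\big[L(1+A(\vartheta))s_j-\gamma s_j^2\big]+C .
\]
Each bracket is at most $L^2(1+A(\vartheta))^2/(4\gamma)$. Divide by $N$, let $N\to\infty$, and integrate over $\vartheta$ with respect to $p$.

(b) For a cell with $p(Q)>0$, apply~\eqref{eq:christoffel} to $\mathcal P_Q$ and the conditional law $\pi=p(\cdot\mid Q)$, and call the resulting function $\sigma_Q$. Each component of $\Delta_j$ is within $\epsilon_Q$ of some $Y\in\mathcal P_Q$ on $Q$. Thus $\|Y\|_{L^2(\pi)}\le s_j/\sqrt{p(Q)}+\epsilon_Q$. It follows that~\eqref{eq:dom} holds on $Q$ with
\[
A=\sqrt{n_y\sigma_Q/p(Q)},\qquad B=\sqrt{n_y}\,(1+\sqrt{\sigma_Q})\,\epsilon_Q .
\]
Then $\E_pA^2\le n_y\sum_QD_Q$ and $\E_pB\le2\sqrt{n_y}\sum_Qp(Q)\sqrt{D_Q}\,\epsilon_Q$. Apply~(a).
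\end{proof}

The last lemma uses Weierstrass division with bounds~\cite[Theorem~6.1.1]{hormander}, in the following form. Let $F$ be holomorphic in a neighborhood of $0\in\mathbb C^{n+1}$, and let its restriction to the last coordinate axis have a zero of finite order $\kappa$ at $0$. Then this neighborhood contains a polydisc $\mathbb D$ about $0$ on which every bounded holomorphic $g$ can be written as $g=g_1F+g_2$. Here $g_1,g_2$ are holomorphic, $g_2$ is a polynomial of degree less than $\kappa$ in the last variable, and $\sup_{\mathbb D}|g_1|\le C_F\sup_{\mathbb D}|g|$ with $C_F$ independent of $g$.

\begin{lemma}[Approximation near a hypersurface]\label{lem:approx}
Let $\Omega\subset\mathbb C^n$ be a connected open neighborhood of $\Theta$, and let $\varphi$ be holomorphic and nonconstant on $\Omega$. Suppose the functions in $\mathcal Y$ are holomorphic and uniformly bounded on $\Omega$. Then there are a finite Borel partition of $\Theta$ and a constant $C$ with the following property. Let $t\in(0,1/2]$, and let $Q$ be a subset of one piece on which $\varphi$ has oscillation at most $2t$. Then some real polynomial space, containing the constants and of dimension at most $C\log^{n-1}(1/t)$, approximates every function in $\mathcal Y$ to within $Ct^6$ uniformly on $Q$.
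\end{lemma}

\begin{proof}
By compactness, it suffices to prove the property on a relative neighborhood of each $\theta_0\in\Theta$. Translate so that $\theta_0=0$ and $\varphi(0)=0$. The lowest nonzero homogeneous part of $\varphi$ cannot vanish on all of $\R^n$. Hence there are real linear coordinates $\theta=(\theta',\theta'')\in\R^{n-1}\times\R$ in which $\varphi(0,\cdot)$ is not identically zero.

Introduce a further variable $c$, and apply the division theorem to
\[
F(c,\theta',\theta'')=(\varphi(\theta)-c)^6
\]
on a relatively compact neighborhood of the origin in $\mathbb C\times\Omega$. Every $g\in\mathcal Y$ then satisfies
\[
g(\theta)=g_1(c,\theta)(\varphi(\theta)-c)^6+\sum_{i<\kappa}g_{2,i}(c,\theta')(\theta'')^i\qquad\text{on }\mathbb D .
\]
The function $g_1$ and the remainder are bounded uniformly in $g$. By Cauchy's estimates, so are the coefficients $g_{2,i}$.

Our neighborhood is $\{\theta\in\Theta:(\varphi(\theta),\theta)\in\frac12\mathbb D\}$. Let $Q$ be a nonempty subset of it as in the statement, and let $c$ be any value of $\varphi$ on $Q$. Then $(c,\theta)\in\frac12\mathbb D$ for all $\theta\in Q$, and the first term above is at most $C(2t)^6$ in absolute value.

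Truncate the Taylor series of each $g_{2,i}(c,\cdot)$ to degree less than $m=\lceil6\log_2(1/t)\rceil$ in each of its $n-1$ variables. On the half-size polydisc, Cauchy's estimates bound the error by $C2^{-m}\le Ct^6$. Since $g$ is real on $\Theta$, we may take real parts. The resulting polynomials lie in one space of dimension $\kappa m^{n-1}$, which contains the constants.
\end{proof}

\end{document}
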